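# The Price of Perfect Secrecy in Real-Valued Multi-User Linearly-Separable Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-user linearly-separable distributed computing, a factorization $\mathbf F=\mathbf{DE}$ of the request matrix specifies what $N$ servers compute and which of $K$ users hear them. Jafarpisheh, Khalesi and Elia showed that a rank condition on $\mathbf D$ gives perfect data secrecy over finite fields at no cost. Over the reals, their Gaussian masks make the leakage small but not zero. We show that the same condition permits zero leakage over the reals, and we study its price in bits.

We consider one-shot schemes on a connected network, with Gaussian messages and mean-squared error $4^{-b}$. For every fixed factorization satisfying the rank condition, responses of $b+o(b)$ bits suffice. Our converses assume that each user hears at least three servers and that each server holds a message of its own. Every zero-leakage scheme, linear or not, then needs a response of $b+\Omega(b^{t/(t+1)})$ bits, where $t$ is the transcendence degree of the cross-ratios of $\mathbf D$. If the network has a cycle, this order is attained for almost every $\mathbf D$. For $t=0$, the optimum is $b+\frac12\log_2 b+O(1)$. The price is not uniform in the coefficients: with one message per server, their worst case raises the total response length from about $Nb$ to about $(\|\mathbf D\|_0-K+1)b$ bits.

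## I. Introduction

A distributed computing system saves communication when one server response is useful to many users. Secrecy puts this saving at risk, because the mask protecting a response must cancel in several different linear combinations. Over a finite field this is no obstacle, since a uniform mask remains uniform under multiplication by any nonzero coefficient.

The real line has no uniform distribution. The circle $\mathbb R/\mathbb Z$ has one, but its elements can be multiplied only by integers. This paper measures the cost of that mismatch.

### A. Linearly Separable Computation over the Reals

In the framework of [2], user $k$ requests $Y_k=\mathbf f_k^{\mathsf T}\mathbf w$, where $\mathbf w$ is the message vector and $\mathbf f_k^{\mathsf T}$ is a row of $\mathbf F=\mathbf{DE}$. Server $n$ computes the $n$-th entry of $\mathbf{Ew}$, and user $k$ combines the responses using row $k$ of $\mathbf D$.

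Jafarpisheh, Khalesi and Elia [1] secure this scheme by adding masks from the null space of $\mathbf D$. Over the reals, mask variance $O(1/\varepsilon)$ gives leakage at most $\varepsilon$. Quantizing their responses therefore gives $b$ bits of accuracy with
$$b+\tfrac12\log(1/\varepsilon)+O(1)\tag{1}$$
bits per response. This length diverges as $\varepsilon\to0$. We ask what the best scheme can do at $\varepsilon=0$, with the same task assignment and the same links.

### B. Related Works

Costs without secrecy are studied in [2], [3]. With one user, our model is a private simultaneous messages protocol [4]. Gaussian masks with small leakage also appear in analog secret sharing [5].

Perfect secrecy for real data through arithmetic modulo one appears in [6]. The closest construction to ours is that of Jaramillo-Velez et al. [7], who aggregate a single sum on the circle. Running it separately for each user multiplies a server's response length by the number of users it serves. We know of no earlier result that removes this factor for arbitrary real coefficients, or that gives a converse depending on their arithmetic.

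Several of our tools are borrowed. The null-space masks come from [1], and the sets of monomials from interference alignment [8], [9]. The converse uses Furstenberg's passage to invariant measures and eigenfunctions [10]. It then compares entropies along quotient groups, in the spirit of Green, Manners and Tao [11].

The exponent $1/2$ that we obtain for $t=1$ also governs sums of transcendental dilates, by results of Konyagin and Łaba [12] and Conlon and Lim [13]. Those results concern finite sets of reals, and our proofs do not use them.

### C. Main Contributions

All results assume Gaussian messages, a connected network and the rank condition of [1].

- **Zero leakage at no first-order cost.** Every fixed real factorization can be made perfectly secure with $b+o(b)$ bits per response (Theorem 1).
- **A converse for arbitrary schemes.** Suppose each user hears at least three servers and each server holds a message of its own. The optimal excess over $b$ is then $\frac12\log b+O(1)$ for algebraic cross-ratios. It is $\Omega(b^{t/(t+1)})$ in transcendence degree $t\ge1$, and this order is tight for almost all coefficients (Theorem 2 and Corollary 1).
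- **A first-order price in the worst case.** With one message per server and at least three servers per user, we determine the worst-case total response length to within $O(\log b)$. Here the coefficients may depend on $b$, and they can destroy nearly all of the multicast gain (Theorem 3).

Section II gives the model, Section III the results and Section IV the construction. Section V concludes, and the appendices contain the converse proofs.

## II. System Model

Fix a public factorization $\mathbf F=\mathbf{DE}$ of rank $K$, with $\mathbf D=(d_{kn})\in\mathbb R^{K\times N}$ and $\mathbf E\in\mathbb R^{N\times L}$. The messages are $\mathbf w=[W_1,\dots,W_L]^{\mathsf T}\sim\mathcal N(\mathbf 0,\mathbf I_L)$. The servers share arbitrary randomness $\mathcal C$, independent of $\mathbf w$ and unavailable to the users.

Server $n$ broadcasts one response $A_n=a_n(\mathbf w,\mathcal C)$ taking at most $2^{R_n}$ values. The map $a_n$ may be any measurable function that depends on $\mathbf w$ only through the messages in the support of the row $\mathbf e_n^{\mathsf T}$ of $\mathbf E$.

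User $k$ receives $\mathcal A_k=(A_n)_{n\in\mathcal S_k}$, where $\mathcal S_k=\{n:d_{kn}\ne0\}$, and applies an arbitrary decoder $\phi_k$. The computation cost $\gamma$ and communication cost $\delta$ of [1] are thus those of the factorization. In particular, the number of links is $\|\mathbf D\|_0=\delta KN$.

For a positive integer $b$, we require accuracy and perfect secrecy for every user:
$$\mathbb E\big(\phi_k(\mathcal A_k)-Y_k\big)^2\le4^{-b},\qquad I(\mathbf w;\mathcal A_k\mid Y_k)=0.\tag{2}$$

**Definition 1.** Over all schemes satisfying (2), $R^*(b)$ is the least value of $\max_nR_n$, and $R^*_\Sigma(b)$ is the least value of $\sum_nR_n$.

Throughout, we assume that the bipartite graph of server–user links is connected. We also assume the rank condition of [1]:
$$\operatorname{Rank}\mathbf D(:,[N]\setminus\mathcal S_k)=K-1\qquad\text{for all }k.\tag{3}$$

**Definition 2.** A factorization is *decentralized* if $|\mathcal S_k|\ge3$ for all $k$ and every server computes a message that no other server computes.

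Fix a spanning tree of the graph. Rescale the rows and columns of $\mathbf D$ so that its entries on the tree equal $1$, and rescale the rows of $\mathbf F$ and $\mathbf E$ accordingly. This preserves supports, secrecy and (3), and shifts $b$ by $O(1)$. We assume this normalization unless stated otherwise.

The number of remaining nonzero entries is
$$t_0=\delta KN-K-N+1.$$
Each is a *cross-ratio* of the original matrix, obtained by alternately multiplying and dividing the entries around a cycle. Let $\mathbb K\subset\mathbb R$ be the field they generate, and let $t$ be its transcendence degree over $\mathbb Q$. This countable field contains the cross-ratio of every cycle, so it does not depend on the tree.

**Example 1.** Let $\mathbf E=\mathbf I_4$ and
$$\mathbf F=\mathbf D=\begin{bmatrix}1&1&1&0\\1&\theta&0&1\end{bmatrix},\qquad\theta\ne0.$$
This factorization is decentralized and satisfies (3). Here $t_0=1$ and $\mathbb K=\mathbb Q(\theta)$.

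Logarithms are to base $2$, $\mathbb T=\mathbb R/\mathbb Z$, and $\|x\|_{\mathbb T}$ is the distance from $x$ to $\mathbb Z$. Asymptotics are for $b\to\infty$. Constants may depend on $(\mathbf D,\mathbf E)$, except in Theorem 3.

## III. Main Results

We use (3) in the following form, which restates Lemma 2 of [1].

**Lemma 1.** Let $V=\{\mathbf v\in\mathbb K^N:\mathbf{Dv}=\mathbf 0\}$. The projection of $V$ onto the coordinates $\mathcal S_k$ is the hyperplane $\sum_{n\in\mathcal S_k}d_{kn}v_n=0$. In particular, its projection onto any proper subset of $\mathcal S_k$ is surjective.

*Proof.* By (3), the columns outside $\mathcal S_k$ span all vectors of $\mathbb K^K$ whose $k$-th entry is zero. Every vector in the hyperplane therefore extends to an element of $V$. ∎

Call $\boldsymbol\theta\in\mathbb R^t$ *typical* if there is a constant $c$ such that
$$\ln|P(\boldsymbol\theta)|\ge-c\,(\deg P+\ln\|P\|_\infty)^{t+1}\tag{4}$$
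for every nonzero integer polynomial $P$. Here $\|P\|_\infty$ is the largest absolute value of a coefficient. Lebesgue-almost every $\boldsymbol\theta$ is typical, by Nesterenko [14] for $t=1$ and Mikhailov [15] in general.

**Theorem 1.** For every factorization as in Section II:

(a) $R^*(b)\le b+o(b)$.

(b) If $t=0$, then $R^*(b)\le b+\frac12\log b+O(1)$.

(c) If $t\ge1$ and $\mathbb K=\mathbb Q(\boldsymbol\theta)$ for a typical $\boldsymbol\theta\in\mathbb R^t$, then $R^*(b)\le b+O(b^{t/(t+1)})$.

*Proof.* See Section IV. ∎

The next theorem applies to all encoders, decoders and distributions of the common randomness.

**Theorem 2.** For every decentralized factorization as in Section II,
$$R^*(b)\ge b+\tfrac12\log b-O(1).\tag{5}$$
If $t\ge1$, then also
$$R^*(b)\ge b+\frac{1-o(1)}{8N(t+1)}\,b^{t/(t+1)}.\tag{6}$$

*Proof.* Appendix A proves (5). Appendix B extracts uniform masks on a compact group from an arbitrary scheme, and Appendix C uses them to prove (6). ∎

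**Corollary 1.** Take a decentralized factorization as in Section II with $t_0\ge1$. Keep $\mathbf E$ and the support of $\mathbf D$ fixed. For almost every choice of the nonzero entries of $\mathbf D$, with $\mathbf F=\mathbf{DE}$,
$$R^*(b)=b+\Theta\big(b^{t_0/(t_0+1)}\big).$$

*Proof.* Condition (3) fails only on a proper algebraic subset. For almost every choice, the $t_0$ normalized entries off the tree form a typical point, and so are algebraically independent. Apply Theorems 1(c) and 2. ∎

In Example 1, the excess over $b$ is $\frac12\log b+O(1)$ for $\theta=\sqrt2$. It is $\Omega(\sqrt b)$ for $\theta=\pi$, and $\Theta(\sqrt b)$ for almost every $\theta$.

The last theorem shows that Theorem 1(a) cannot be made uniform in the coefficients.

**Theorem 3.** Let $\mathbf E=\mathbf I_N$. Fix a connected support with $|\mathcal S_k|\ge3$ for all $k$, on which some matrix satisfies (3). Let $\mathcal D$ be the set of unnormalized matrices with this support that satisfy (3) and whose nonzero entries have absolute value in $[\frac12,2]$. Then
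$$\sup_{\mathbf D\in\mathcal D}R^*_\Sigma(b)=(\delta KN-K+1)\,b+O(\log b),$$
where the constant depends only on the support.

*Proof.* See Appendix D. ∎

**Remark 1.** Let $\mathbf E=\mathbf I_{2K}$ and $\mathbf D=[\mathbf I_K\mid\mathbf P]$, where $K\ge2$ and $\mathbf P$ has no zero entry. Every fixed $\mathbf P$ needs at most $2Kb+o(b)$ bits in total. The worst $\mathbf P$ at accuracy $b$ needs about $(K^2+1)b$ bits, close to the $(K^2+K)b$ of a separate transmission on every link.

**Remark 2.** The converses need some hypothesis such as Definition 2. If each user has a dedicated server holding all the messages, then $b+O(1)$ bits suffice. They also need the leakage to be zero, since by (1) any fixed positive leakage costs only $O(1)$ extra bits for a fixed factorization.

## IV. Achievable Design

For a countable $\mathbb K$-vector space $\Lambda$, let $G=\operatorname{Hom}(\Lambda,\mathbb T)$ be the compact group of additive maps from $\Lambda$ to $\mathbb T$. It carries a uniform (Haar) distribution. It is also a $\mathbb K$-vector space under
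$$(\kappa g)(\xi)=g(\kappa\xi),$$
and multiplication by $\kappa\ne0$ preserves the uniform distribution.

When $\Lambda\subset\mathbb R$, the formula $\iota(x)(\xi)=\xi x\bmod1$ defines a $\mathbb K$-linear map $\iota:\mathbb R\to G$. We call $g(\xi)$ the *phase* of $g$ at frequency $\xi$.

### A. Example Scheme

In Example 1, draw independent uniform $C_1,C_2\in G$ and set
$$\begin{aligned}g_1&=\iota(W_1)+C_1,&g_3&=\iota(W_3)-C_1-C_2,\\g_2&=\iota(W_2)+C_2,&g_4&=\iota(W_4)-C_1-\theta C_2.\end{aligned}$$
Modulo one,
$$g_1(\xi)+g_2(\xi)+g_3(\xi)=\xi Y_1,\qquad g_1(\xi)+g_2(\theta\xi)+g_4(\xi)=\xi Y_2.$$

If the users decode at one frequency, server 2 sends two phases of about $b$ bits each. If they decode at $\xi,\theta\xi,\dots,\theta^{m-1}\xi$, it sends only $m+1$ phases. The task is to choose frequencies at which many coarse phases determine $Y_k$ with few wasted bits.

### B. General Scheme

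**Step 1.** Fix a public finite list of real frequencies for each server. Let $\Lambda$ be the $\mathbb K$-span of all the lists.

**Step 2.** Let the columns of $\mathbf C=(c_{nj})$ be a basis of $V$. Draw independent uniform keys $C_1,\dots,C_{N-K}\in G$.

**Step 3.** Server $n$ sends rounded phases, at its listed frequencies, of
$$g_n=\iota(\mathbf e_n^{\mathsf T}\mathbf w)+\sum_jc_{nj}C_j.$$

**Step 4.** User $k$ estimates phases of $\iota(Y_k)$ from the identity
$$\sum_{n\in\mathcal S_k}d_{kn}g_n=\iota(Y_k).\tag{7}$$
It outputs any $y\in[-\Upsilon,\Upsilon]$ consistent with these estimates and their error bounds, or $0$ if there is none. Here $\Upsilon=\Theta(\sqrt b)$ is chosen so that $\mathbb E[Y_k^2;|Y_k|>\Upsilon]\le4^{-b}/8$ for all $k$.

### C. Achievability Proof of Theorem 1

*1) Verifying data secrecy.* Let $\mathcal T$ be $\mathcal S_k$ with one server removed. By Lemma 1, $\mathbf C(\mathcal T,:)$ has a right inverse over $\mathbb K$. It thus defines a continuous surjective homomorphism $G^{N-K}\to G^{\mathcal T}$. Hence $(g_n)_{n\in\mathcal T}$ is uniform and independent of $\mathbf w$.

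By (7), the remaining $g_n$ is a function of these variables and $Y_k$. The leakage is therefore zero, for any frequencies and any rounding.

*2) Blocks of frequencies.* Let $\theta_1,\dots,\theta_t$ be a transcendence basis of $\mathbb K$, and let $\beta_1,\dots,\beta_\rho$ be a basis of $\mathbb K$ over $\mathbb Q(\boldsymbol\theta)$. For $m\ge4$, the set
$$\Xi_m=\{\beta_i\theta_1^{j_1}\cdots\theta_t^{j_t}:i\in[\rho],\ 0\le j_1,\dots,j_t<m\}$$
has $r_m=\rho m^t$ elements, linearly independent over $\mathbb Q$.

Expand each product $d_{kn}\beta_i$ in the basis $(\beta_i)$ and take a common denominator $q\in\mathbb Z[\boldsymbol\theta]$. For some integer $c_1$ independent of $m$, every $d_{kn}\xi$ with $\xi\in\Xi_m$ is then an integer combination of $q^{-1}\Xi_{m+c_1}$. Its coefficients have absolute sum at most $c_1$.

In an *$m$-block with multiplier $\lambda$*, each server sends its phases at the frequencies $\lambda q^{-1}\Xi_{m+c_1}$, rounded to $m+c_2$ bits. For a large constant $c_2$, (7) gives user $k$ each value $\lambda\xi Y_k\bmod1$, $\xi\in\Xi_m$, to within $2^{-m-3}$. The block costs each server
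$$\rho(m+c_1)^t(m+c_2)=s_m+O(m^t)\quad\text{bits},\qquad s_m:=(m-3)r_m.\tag{8}$$
We call $s_m$ the *weight* of the block.

A real number $u$ *passes* the block if $\|\lambda\xi u\|_{\mathbb T}\le2^{-m-2}$ for all $\xi\in\Xi_m$. A family of blocks *resolves* $[a,a']$ if no $u$ with $a\le|u|\le a'$ passes every block. It suffices to resolve an interval with
$$\log(a'/a)\ge B:=\lceil b+2+\log\Upsilon\rceil=b+\tfrac12\log b+O(1).\tag{9}$$

To see this, rescale all multipliers so that $a=2^{-b-1}$ and $a'\ge2\Upsilon$. The difference of two consistent values passes every block, so the error is below $2^{-b-1}$ when $|Y_k|\le\Upsilon$. Otherwise it is at most $2|Y_k|$. The mean-squared error is thus at most $4^{-b}$.

*3) Proof of (b).* Here $\Xi_m=\{\beta_1,\dots,\beta_\rho\}$. Use one block with $\lambda=1$, and suppose that $u$ passes it. Then $\beta_iu=h_i+O(2^{-m})$ for some integers $h_i$.

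Let $(\beta_i^*)$ be the dual basis for the trace form, and put $\zeta=\sum_ih_i\beta_i^*$. For an embedding $\sigma:\mathbb K\to\mathbb C$, the sum $\sum_i\beta_i\sigma(\beta_i^*)$ is $1$ if $\sigma$ is the inclusion and $0$ otherwise. Hence $\zeta=u+O(2^{-m})$, and its images under the other $\rho-1$ embeddings are $O(2^{-m})$.

If $\zeta=0$, then $|u|=O(2^{-m})$. Otherwise the norm of $\zeta$ is a nonzero rational with bounded denominator, so $|u|=\Omega(2^{m(\rho-1)})$ for large $m$. The block therefore resolves an interval with $\log(a'/a)\ge\rho m-O(1)$, at cost $\rho m+O(1)$. With (9), this proves (b).

*4) Random multipliers.* Let $\mu_m>0$ be the least value of $|\sum_{\xi\in\Xi_m}h_\xi\xi|$ over nonzero integer vectors with all $|h_\xi|<2^m$. Put $U_m=2^{mr_m}/\mu_m$.

**Lemma 2.** If $|u|\ge U_m$ and $\lambda$ is uniform on $[0,1]$, then
$$\Pr\big[\|\lambda\xi u\|_{\mathbb T}\le2^{-m-1}\text{ for all }\xi\in\Xi_m\big]\le2^{-s_m}.$$

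*Proof.* Consider the normalized Fejér kernel
$$\Psi(x)=\Big(\frac{\sin(2^m\pi x)}{2^m\sin(\pi x)}\Big)^2.$$
It is at least $1/4$ when $\|x\|_{\mathbb T}\le2^{-m-1}$. Its Fourier coefficients are nonnegative, sum to $1$ and vanish for $|h|\ge2^m$. The constant coefficient is $2^{-m}$. Expanding the product and integrating over $\lambda$ gives
$$\mathbb E\prod_{\xi\in\Xi_m}\Psi(\lambda\xi u)\le2^{-mr_m}+\frac1{\pi|u|\mu_m}\le2^{1-mr_m}.$$
The probability is thus at most $4^{r_m}2^{1-mr_m}\le2^{-s_m}$. ∎

Now take blocks with parameters at most $\bar m$ and independent uniform multipliers. Let $S(j)$ be the total weight of those with $U_m\le2^j$. For an integer $j\ge0$, place a grid of spacing $2^{-c_3\bar m}$ in $[2^j,2^{j+1}]$, where $c_3$ is a large integer constant.

Since $|\xi|\le2^{O(\bar m)}$, whenever $u$ passes a block, its nearest grid point satisfies the event in Lemma 2. A union bound gives
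$$\Pr\big[\text{some }u\in[2^j,2^{j+1}]\text{ passes every block}\big]\le2^{j+1+c_3\bar m-S(j)}.\tag{10}$$
Negative $u$ need no separate treatment, because $u$ passes exactly when $-u$ does.

*5) Proof of (a).* Fix $m$ and an integer $j_0\ge\max(0,\log U_m)$. Take the least number of $m$-blocks whose total weight is at least $j_0+B+c_3m+2$. The sum of (10) over $j_0\le j<j_0+B$ is at most $1/2$. Some choice of multipliers therefore satisfies (9).

By (8), the cost is $(1+O(1/m))(B+O_m(1))$. Letting $b\to\infty$ and then $m\to\infty$ proves (a).

*6) Proof of (c).* Use the typical point $\boldsymbol\theta$, with $\rho=1$ and $\beta_1=1$. By (4), $\log U_m\le c_4m^{t+1}$ for an integer $c_4$. Small blocks are effective already at small $u$, while large blocks waste a smaller fraction of their bits. We therefore mix block sizes.

Put $j_0=\lceil c_5B^{1/(t+1)}\rceil$, where $c_5$ is a large constant, and $S_*=B+2j_0$. Choose the blocks as follows.

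1. Take $2^{t+4}c_4$ blocks for each $m=4,8,\dots,\bar m$, where $\bar m$ is the largest power of two that keeps the total weight at most $S_*$.
2. For $m=\bar m,\bar m/2,\dots,4$ in turn, add as many $m$-blocks as fit within total weight $S_*$.
3. Add one more $4$-block.

The total weight lies in $[S_*,S_*+s_4]$. Since $s_{2m}/s_m$ is bounded, there are $O(1)$ blocks of each size. Also $s_m\ge m^{t+1}/4$, so $\bar m\le(8B)^{1/(t+1)}$ for large $B$.

We claim that $S(j)\ge j+j_0$ for $j_0\le j<j_0+B$. If $j\ge c_4\bar m^{t+1}$, then all blocks count and $S(j)\ge S_*$. Otherwise, let $m$ be the largest power of two with $c_4m^{t+1}\le j$. For large $B$ we have $4\le m<\bar m$, and the $m$-blocks alone give
$$S(j)\ge2^{t+2}c_4m^{t+1}>2j\ge j+j_0.$$

The sum of (10) over this range is at most $B\,2^{1+c_3\bar m-j_0}$, which is below $1$ when $c_5$ is large. So (9) can be met. By (8), the cost is $S_*+O(\bar m^t)=b+O(b^{t/(t+1)})$. This completes the proof of Theorem 1. ∎

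## V. Conclusions

The rank condition of [1] gives perfect secrecy over the reals, with no first-order increase in response length for any fixed factorization on a connected network. For decentralized factorizations, an unbounded second-order price remains, and it depends on the arithmetic of the decoding coefficients. We determined its order for algebraic cross-ratios and for almost all coefficients.

Some questions remain open. We have not determined the leading constant in Corollary 1, and we claim no efficient decoder. The converses use the unbounded support of the Gaussian distribution, so bounded messages may behave differently.

## Appendix A: Changing the Input, and Proof of (5)

Perfect secrecy forces a scheme to remain accurate on inputs that are very unlikely under the Gaussian distribution.

**Lemma 3.** Run a scheme satisfying (2) on an input $\mathbf w'$ that has a density and is independent of $\mathcal C$. Let $p$ and $\varphi_k$ be the densities of $\mathbf f_k^{\mathsf T}\mathbf w'$ and $Y_k$. Then user $k$ estimates $\mathbf f_k^{\mathsf T}\mathbf w'$ with mean-squared error at most $4^{-b}\sup_y p(y)/\varphi_k(y)$.

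*Proof.* By secrecy, for Lebesgue-almost every $\mathbf w$, the law of $\mathcal A_k$ given $\mathbf w$ depends only on $y=\mathbf f_k^{\mathsf T}\mathbf w$. The conditional mean-squared error is thus a function $\mathrm{err}(y)$ with $\int\mathrm{err}\cdot\varphi_k\le4^{-b}$. On input $\mathbf w'$, the error is $\int\mathrm{err}\cdot p$. ∎

An integer random variable with bounded second moment has bounded entropy. Applying this to a difference of integer parts gives
$$\mathbb E(X-\hat X)^2=O(a^2)\quad\Longrightarrow\quad H(\lfloor X/a\rfloor\mid\hat X)=O(1).\tag{11}$$

Assume now that the factorization is decentralized. Choose $\mathbf z_n\in\mathbb R^L$ supported on a message held only by server $n$, scaled so that $\mathbf{Ez}_n$ is the $n$-th unit vector. Adding $u\mathbf z_n$ to the input affects only server $n$, and it adds $d_{kn}u$ to $Y_k$.

Let $\mathbf s\in\mathbb R^L$ have a density such that $\mathbf{Fs}$ is uniform on $[0,2^{-b}]^K$. This is possible because $\mathbf F$ has rank $K$. Let $J$ be uniform on $\{0,\dots,2^b-1\}$, with $\mathbf s,J,\mathcal C$ independent.

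To prove (5), fix distinct $n,n'\in\mathcal S_k$. Let $J'$ be independent and uniform on $\{0,\dots,Q-1\}$, where $Q=\lfloor\|\mathbf f_k\|_2\sqrt b\rfloor$. Consider the input
$$\mathbf w'=\mathbf s+(J'+2^{-b}J)\,\mathbf z_n/d_{kn}.$$
The requested value is uniform on $[0,Q]$, so Lemma 3 gives mean-squared error $O(e^{b/2}4^{-b})=O(1)$. All responses except $A_n$ are functions of $(\mathbf s,\mathcal C)$. Hence $H(J'\mid A_n,\mathbf s,\mathcal C)=O(1)$ by (11).

Next consider the input $\mathbf w'-J'\mathbf z_{n'}/d_{kn'}$. It produces the same $A_n$, and the other responses are functions of $(J',\mathbf s,\mathcal C)$. The requested value is now uniform on $[0,1]$. Lemma 3 and (11) give $H(J\mid J',A_n,\mathbf s,\mathcal C)=O(1)$. Therefore
$$R_n\ge I(J,J';A_n\mid\mathbf s,\mathcal C)\ge b+\log Q-O(1).\qquad∎$$

## Appendix B: From an Arbitrary Scheme to Uniform Masks

**Lemma 4.** Suppose that a decentralized factorization has a scheme satisfying (2), with all responses in $[M]$. Then there are a countable $\mathbb K$-vector space $\Lambda$ and independent pairs $(g_n,A_n)$, $n\in[N]$, with the following properties. Each $g_n$ is uniform on $G=\operatorname{Hom}(\Lambda,\mathbb T)$, each $A_n$ lies in $[M]$, and
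$$I(A_n,A_{n'};\,d_{kn}g_n+d_{kn'}g_{n'})\ge b-O(1)\tag{12}$$
for every $k$ and all distinct $n,n'\in\mathcal S_k$.

The proof uses two classical facts about ergodic probability-preserving actions of a countable abelian group on a standard space; see [16].

- **(E1)** The eigenvalues form a countable group, and each is simple. The eigenfunctions can be chosen to have modulus one and to depend multiplicatively on the eigenvalue.
- **(E2)** For the product of two such actions, the invariant $L^2$ functions form the closed span of the products of two eigenfunctions whose eigenvalues cancel.

*Proof.* **Step 1 (An ergodic model).** Let $\Omega$ be the compact metrizable space of tuples $\omega=(\omega_1,\dots,\omega_N)$ of functions $\omega_n:\mathbb K\to[M]$. A vector $\mathbf v\in\mathbb K^N$ acts on it by $(T^{\mathbf v}\omega)_n(u)=\omega_n(u+v_n)$. With the notation of Appendix A, the scheme defines a random point of $\Omega$ by
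$$\omega_n(u)=a_n(\mathbf s+u\mathbf z_n,\mathcal C).$$

For $l\in\mathcal S_k$, let $\hat y_{k,l,j}(\omega)$ be the output of $\phi_k$ when server $l$ responds with $\omega_l(2^{-b}j/d_{kl})$ and every other server $n$ responds with $\omega_n(0)$. Define
$$\Phi(\omega)=\sum_k\sum_{l\in\mathcal S_k}2^{-b}\sum_{j=0}^{2^b-1}\big(\hat y_{k,l,j}(\omega)-2^{-b}j\big)^2.$$
This function depends on finitely many coordinates, so it is continuous.

For $\mathbf v\in V$, the value $\hat y_{k,l,J}(T^{\mathbf v}\omega)$ is the output of user $k$ on the input
$$\mathbf s+\sum_nv_n\mathbf z_n+2^{-b}J\,\mathbf z_l/d_{kl}.$$
The requested value is $\mathbf f_k^{\mathsf T}\mathbf s+2^{-b}J$, which is uniform on $[0,1]$ and within $2^{-b}$ of $2^{-b}J$. Lemma 3 therefore gives
$$\mathbb E\,\Phi(T^{\mathbf v}\omega)\le c\,4^{-b}\qquad\text{for all }\mathbf v\in V.$$

The probability measures satisfying these inequalities form a nonempty, compact, convex, $V$-invariant set. By the Markov–Kakutani fixed point theorem, one of them is $V$-invariant. Among the $V$-invariant measures minimizing $\mathbb E\,\Phi$, choose an extreme point. It is ergodic and satisfies $\mathbb E\,\Phi\le c\,4^{-b}$. From now on $\omega$ has this law, and $A_n=\omega_n(0)$.

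By Lemma 1, each $\omega_n$ is ergodic under shifts by $\mathbb K$. The law of $(\omega_n)_{n\in\mathcal T}$ is also invariant under all shifts whenever $\mathcal T\subsetneq\mathcal S_k$.

Since $|\mathcal S_k|\ge3$, the latter statement applies to every pair $n,n'\in\mathcal S_k$. For bounded $f$, the function $\mathbb E[f(\omega_{n'})\mid\omega_n]$ is then shift-invariant, and hence constant. Thus $\omega_n$ and $\omega_{n'}$ are independent.

**Step 2 (Information carried by a pair).** Fix distinct $n,n'\in\mathcal S_k$. Put $\mathcal T=\mathcal S_k\setminus\{n,n'\}$ and choose $l\in\mathcal T$. Take $J$ independent of $\omega$, and obtain $\omega'_{\mathcal T}$ from $\omega_{\mathcal T}$ by shifting $\omega_l$ by $2^{-b}J/d_{kl}$. By shift invariance, $\omega'_{\mathcal T}$ is independent of $J$.

The bound on $\mathbb E\,\Phi$ and (11) give
$$\begin{aligned}b-O(1)&\le I(J;A_n,A_{n'},\omega'_{\mathcal T})=I(J;A_n,A_{n'}\mid\omega'_{\mathcal T})\\&\le I(A_n,A_{n'};J,\omega'_{\mathcal T})=I(A_n,A_{n'};\omega_{\mathcal T}).\end{aligned}$$

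Let $V_0\subset V$ consist of the vectors vanishing on $\mathcal T$. Let $\Pi$ be the conditional law of $(A_n,A_{n'})$ given the $V_0$-invariant $\sigma$-field. Since $\omega_{\mathcal T}$ is $V_0$-invariant and $\Pi$ is a sufficient statistic for that $\sigma$-field,
$$I(A_n,A_{n'};\Pi)\ge b-O(1).\tag{13}$$
By the mean ergodic theorem, $\Pi$ is a function of $(\omega_n,\omega_{n'})$. By Lemma 1, this function is invariant under the shifts $(u/d_{kn},-u/d_{kn'})$ for all $u\in\mathbb K$.

**Step 3 (Eigenfunctions).** The eigenvalues of $\omega_n$ form a countable subgroup $\Lambda_n$ of the $\mathbb K$-vector space $\operatorname{Hom}(\mathbb K,\mathbb T)$. Let $\Lambda$ be the $\mathbb K$-span of all the $\Lambda_n$.

By (E1), the eigenfunctions can be written as $e^{2\pi ig_n(\xi)}$, where $g_n\in\operatorname{Hom}(\Lambda_n,\mathbb T)$ is a function of $\omega_n$. Nonconstant eigenfunctions have mean zero, so $g_n$ is uniform. Extend $g_n$ to $\Lambda$ uniformly at random, using fresh randomness for each $n$. Then $g_n$ is uniform on $G$.

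By (E2), each entry of $\Pi$ lies in the closed span of the functions $e^{2\pi i(g_n(\xi)+g_{n'}(\xi'))}$ with $d_{kn}^{-1}\xi=d_{kn'}^{-1}\xi'$. If $\zeta$ denotes this common value, then
$$g_n(\xi)+g_{n'}(\xi')=(d_{kn}g_n+d_{kn'}g_{n'})(\zeta).$$
Thus $\Pi$ is a function of $d_{kn}g_n+d_{kn'}g_{n'}$, and (13) implies (12).

The two pairs appearing in each instance of (12) are already independent. We may therefore make all $N$ pairs mutually independent. ∎

## Appendix C: Proof of (6)

Apply Lemma 4 to an optimal scheme, with $R=\log M=R^*(b)$. We distribute the information $I(g_n;A_n)$ over copies of $\mathbb Z^{t+1}$. The resulting profile has volume about $b$ and perimeter $O(R-b+1)$.

**Step 1 (Finitely many frequencies).** Convolve the functions $g\mapsto\Pr[A_n=a\mid g_n=g]$ with an approximate identity of nonnegative trigonometric polynomials on $G$. This gives new channels converging to the old ones in $L^1$. Entropy is uniformly continuous on a finite simplex, so the left sides of (12) converge too.

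At a loss of one bit, we may thus assume that the channels are trigonometric polynomials. Replace $\Lambda$ by the $\mathbb K$-span of their frequencies, which has finite dimension.

Each $G$-valued variable below carries a finite label, given which its density $f$ is a trigonometric polynomial. The label of $g_n$ is $A_n$. A scalar multiple keeps its label, and a sum of independent variables carries all their labels. Put
$$\Delta(X)=\mathbb E\int_Gf\log f,$$
where the expectation is over the label. For uniform $X$, this is the mutual information between $X$ and its label. For some $\eta=R-b+O(1)$, we therefore have
$$\Delta(g_n)\le R,\qquad\Delta(d_{kn}g_n+d_{kn'}g_{n'})\ge R-\eta\tag{14}$$
for every $k$ and all distinct $n,n'\in\mathcal S_k$.

**Step 2 (Profiles).** Choose a transcendence basis $\theta_1,\dots,\theta_t$ of $\mathbb K$ among the entries of $\mathbf D$. For nonzero $P\in\mathbb Q[\boldsymbol\theta]$, let $c\,\boldsymbol\theta^{\mathbf j}$ be its term with lexicographically least exponent. Set $\nu(P)=(\mathbf j,\operatorname{ord}_2c)$, where $\operatorname{ord}_2$ is the $2$-adic order.

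This extends to a valuation from $\mathbb Q(\boldsymbol\theta)$ onto the lexicographically ordered group $\mathbb Z^{t+1}$, with $\nu(0)=\infty$. The values $\nu(\theta_1),\dots,\nu(\theta_t),\nu(2)$ are the unit vectors, and $\nu(-1)=\mathbf 0$. Moreover, two nonzero elements of equal valuation have a difference of larger valuation.

Identify $\Lambda$ with $\mathbb Q(\boldsymbol\theta)^r$. If $\xi_i$ is the first nonzero coordinate of $\xi\in\Lambda$, set $\nu(\xi)=(i,\nu(\xi_i))$, and order $[r]\times\mathbb Z^{t+1}$ lexicographically. For each $\tau$ in this set, define the subgroups
$$\Lambda_{>\tau}=\{\xi:\nu(\xi)>\tau\}\ \subset\ \Lambda_{\ge\tau}=\{\xi:\nu(\xi)\ge\tau\}.$$
By the last property of $\nu$, this inclusion has index two.

Given the label of $X$ and the restriction of $X$ to $\Lambda_{>\tau}$, its restriction to $\Lambda_{\ge\tau}$ therefore has two possible values. Write their probabilities as $(1\pm\epsilon_\tau)/2$, with $\epsilon_\tau\in[0,1]$. The *profile* of $X$ is
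$$\pi_\tau(X)=\mathbb E\,\psi(\epsilon_\tau)\in[0,1],\qquad\psi(\epsilon)=1-H_2\Big(\frac{1+\epsilon}2\Big),$$
where $H_2$ is binary entropy.

Restricting $X$ to a subgroup deletes the Fourier terms of its density outside that subgroup. The profile is thus supported on the finitely many valuations of its frequencies. The chain rule and the definition of $\kappa X$ give
$$\sum_\tau\pi_\tau(X)=\Delta(X),\qquad\pi_\tau(\kappa X)=\pi_{\tau+\nu(\kappa)}(X)\tag{15}$$
for nonzero $\kappa\in\mathbb Q(\boldsymbol\theta)$. The shift acts on the $\mathbb Z^{t+1}$ coordinate.

Let $X$ and $X'$ be independent. Given both labels and both restrictions to $\Lambda_{>\tau}$, their sum has bias $\epsilon_\tau\epsilon'_\tau$. Conditioning reduces entropy, so $\pi_\tau(X+X')\le\mathbb E\,\psi(\epsilon_\tau\epsilon'_\tau)$.

The function $\psi$ is increasing and satisfies $\epsilon^2/(2\ln2)\le\psi(\epsilon)\le\epsilon^2$. Since the two biases are independent and $(2\ln2)^2<2$,
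$$\pi_\tau(X+X')\le\min\big\{\pi_\tau(X),\ \pi_\tau(X'),\ 2\pi_\tau(X)\pi_\tau(X')\big\}.\tag{16}$$
The first two bounds in (16) imply
$$\|\pi(X)-\pi(X')\|_1\le\Delta(X)+\Delta(X')-2\Delta(X+X').\tag{17}$$

**Step 3 (The first $t$ directions).** By (14) and (17), the profiles of $d_{kn}g_n$ and $d_{kn'}g_{n'}$ are within $2\eta$ whenever $n,n'\in\mathcal S_k$. All coefficients on the spanning tree equal $1$, so any two profiles $\pi(g_n)$ are within $2(N-1)\eta$.

Each $\theta_i$ is an entry $d_{kn}$ off the tree, and user $k$ has a tree edge to another server $n'$. Hence $\pi(\theta_ig_n)$ is within $2\eta$ of $\pi(g_{n'})$. By (15) and the triangle inequality,
$$\|\pi(\theta_ig_1)-\pi(g_1)\|_1\le4N\eta.\tag{18}$$

**Step 4 (The last direction).** Choose $k$ and $n\ne1$ with $1,n\in\mathcal S_k$. Put $Y=g_1$ and $X=(d_{kn}/d_{k1})g_n$. By (14), $\Delta(X),\Delta(Y)\le R$ and $\Delta(X+Y)\ge R-\eta$.

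Take independent copies $X_1,X_2$ of $X$ and $Y_0$ of $Y$, each with its own label. Let $h$ be differential entropy with respect to Haar measure, conditioned on all labels, so that $h=-\Delta$ on single variables. Then
$$\begin{aligned}h(2Y-Y_0)+2h(X)&\le h(Y+X_1,\,Y+X_2,\,2Y-Y_0)\\&=h(Y+X_1,\,Y+X_2,\,Y_0+X_1+X_2)\\&\le2h(X+Y)+h(Y_0+X_1+X_2)\\&\le4h(X+Y)-h(Y).\end{aligned}$$
The first line uses the chain rule and conditioning on $(Y,Y_0)$. The second uses the measure-preserving map $(x,y,z)\mapsto(x,y,x+y-z)$. The last is the Kaimanovich–Vershik inequality [17], which here reads $I(X_2;Y_0+X_1+X_2)\le I(X_2;Y_0+X_2)$, given the labels.

It follows that $\Delta(2Y-Y_0)\ge R-4\eta$. Since $\pi(-Y_0)=\pi(Y)$, (17) gives
$$\|\pi(2g_1)-\pi(g_1)\|_1\le8\eta\le4N\eta.\tag{19}$$

**Step 5 (Isoperimetry).** Let $\mathcal P=\{\tau:\pi_\tau(g_1)>1/4\}$. Outside $\mathcal P$, the third bound in (16) gives
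$$\pi_\tau(X+Y)\le\pi_\tau(X)-\pi_\tau(X+Y).$$
The right side is nonnegative for every $\tau$ and sums to at most $\eta$. On $\mathcal P$, each term $\pi_\tau(X+Y)$ is at most $1$. Hence $|\mathcal P|\ge R-2\eta$.

The profile of $g_1$ has finite support. Every axis-parallel line meeting $\mathcal P$ therefore contributes at least $1/2$ to its variation in that direction. By (15), (18) and (19), at most $8N(t+1)\eta$ such lines exist, over all directions and all $r$ copies of $\mathbb Z^{t+1}$.

By the Loomis–Whitney inequality [18], a finite subset of $\mathbb Z^{t+1}$ met by $\ell$ axis-parallel lines has at most $\ell^{(t+1)/t}$ points. This bound is superadditive in $\ell$, so summing over the copies gives
$$R-2\eta\le\big(8N(t+1)\eta\big)^{(t+1)/t}.$$
Since $\eta=R-b+O(1)$, this proves (6). ∎

## Appendix D: Proof of Theorem 3

Note that $\delta KN-K+1=N+t_0$.

**Upper bound.** On $\mathcal D$, the normalization of Section II uses scale factors bounded above and away from zero. Apply the scheme of Section IV-B with the single decoding frequency $\xi=1/(4\Upsilon)$. Server $n$ sends $g_n(\xi)$, together with $g_n(d_{kn}\xi)$ for each of its links off the tree.

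There are $N+t_0$ phases in total. Rounding each to $b+\log\Upsilon+O(1)$ bits satisfies (2), because $\xi Y_k\in[-\frac14,\frac14]$ whenever $|Y_k|\le\Upsilon$.

**Choice of coefficients.** For the lower bound, choose a server $p(k)\in\mathcal S_k$ for each user. Form a multigraph on the servers, with an edge $(k,n)$ joining $p(k)$ to each other $n\in\mathcal S_k$. It is connected and has $N-1+t_0$ edges. Fix a spanning tree of this multigraph.

Set $d_{k,p(k)}=1$, and set $d_{kn}=-1$ on the tree edges. On the $i$-th remaining edge, set $d_{kn}=-(1+\epsilon_i)$.

The links assigned $\pm1$ form a spanning tree of the bipartite graph. Every matrix with the given support can therefore be rescaled to this form. The minors witnessing (3) are thus nonzero polynomials in the $\epsilon_i$, and we can satisfy (3) with
$$2^{-ib-1}\le\epsilon_i\le2^{-ib},\qquad i=1,\dots,t_0.$$
The resulting matrix lies in $\mathcal D$.

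**Test input.** Let $W_1$ be uniform on $[0,2^{t_0b})$. Let $W_n=W_1+X_n$, where $X_1=0$ and $X_2,\dots,X_N$ are uniform on $[0,1)$, independent of each other and of $W_1$. Put
$$\hat{\mathbf X}=(\lfloor2^bX_n\rfloor)_{n\ge2},\qquad Q_i=\lfloor2^{-ib}W_1\rfloor\quad(-1\le i\le t_0).$$
Then $Q_{t_0}=0$ and $H(\hat{\mathbf X},Q_{-1})=(N+t_0)b$.

Consider an observer who knows $\mathcal C$ and the vector $\mathbf A$ of all responses to this input. It can run a decoder $\phi_k$ with one or two true responses, simulating the other servers on fresh uniform inputs from $[0,1]$. Since $|\mathcal S_k|\ge3$, it can also add any known offset to the requested value through a simulated server.

Suppose the offset cancels the contribution of the true inputs up to $O(1)$. The resulting input has a density and is independent of $\mathcal C$. Its requested value has bounded support and bounded density. By Lemma 3, the observer then estimates that contribution with root-mean-square error $O(2^{-b})$, uniformly over $\mathcal D$.

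The observer uses this procedure in three stages.

1. On a tree edge $(k,n)$, the contribution is $X_{p(k)}-X_n$, and no offset is needed. Summing along the tree and using (11) gives $H(\hat{\mathbf X}\mid\mathbf A,\mathcal C)=O(1)$.
2. On the $i$-th remaining edge, the contribution is $X_{p(k)}-(1+\epsilon_i)X_n-\epsilon_iW_1$. Given $Q_i$, use the offset $\epsilon_i2^{ib}Q_i$. Together with $\hat{\mathbf X}$, this estimates $W_1$ with root-mean-square error $O(2^{(i-1)b})$. Hence $H(Q_{i-1}\mid Q_i,\hat{\mathbf X},\mathbf A,\mathcal C)=O(1)$ for $i=t_0,\dots,1$.
3. Finally, take a user $k$ who hears server 1. Keep only that response and use the offset $-d_{k1}Q_0$. This gives $H(Q_{-1}\mid Q_0,\mathbf A,\mathcal C)=O(1)$.

By the chain rule, $H(\hat{\mathbf X},Q_{-1}\mid\mathbf A,\mathcal C)=O(1)$. Therefore
$$\sum_nR_n\ge I(\hat{\mathbf X},Q_{-1};\mathbf A\mid\mathcal C)\ge(N+t_0)b-O(1).\qquad∎$$
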